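\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\LK}{\mathbf{LK}}
\newcommand{\LKE}{\mathbf{LKE}}
\newcommand{\LKIE}{\mathbf{LKIE}}
\newcommand{\SiLK}{\mathcal{S}\mathit{i}\mathbf{LK}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\ite}{\mathsf{if}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\monus}{\mathbin{\dot{-}}}

\title{One Parameter Suffices for Proof Schemata with Numeric Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The $\SiLK$-calculus of Cerna and Lettmann constructs proof schemata with a single numeric parameter. It is known to be complete for a restricted form of induction, called $k$-simple induction. We show that the restriction can be dropped once the calculus has equality on the numeric sort. With thirteen fixed primitive recursive symbols added, it proves every one-parameter sequent that has an inductive proof with any number of unquantified numeric parameters. A variant of the construction shows that every one-variable theorem of primitive recursive arithmetic has a proof in one variable. We also prove three limits. For $q$ nested inductions that run up to parameters, evaluating the instances up to $N$ requires parameter values of order exactly $N^{q+1}$ in the worst case. Without the replacement rule for equality, or for end-sequents with two parameters, completeness fails whatever primitive recursive definitions are added.
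\end{abstract}

\section{Introduction}

Schemata with a free numeric parameter were studied for propositional logic by V.~Aravantinos et al.~\cite{ACP}. In proof theory, a sequence of proofs indexed by one number served M.~Baaz et al.~\cite{BHLRS} in their analysis of F\"urstenberg's proof. C.~Dunchev et al.~\cite{DLRW} and A.~Leitsch et al.~\cite{LPW} turned such sequences into a formalism, \emph{proof schemata}, and related it to \emph{$k$-simple induction}, in which all inductions share one numeric variable. D.~Cerna and M.~Lettmann~\cite{CL} then gave a calculus, $\SiLK$, for building these schemata. They showed completeness for $k$-simple induction and named the extension to several parameters as an open problem.

Later work obtains stronger systems by adding parameters. D.~Cerna and A.~Loli\'c~\cite{CLo} use active, passive and internal parameters, and remark that commutativity of addition lies beyond the earlier formalisms. A.~Leitsch et al.~\cite{LLM25} simulate primitive recursive arithmetic ($\mathbf{PRA}$) by schemata with arbitrarily many passive parameters, and in~\cite{LLM26} they admit more general recursions. There is also evidence that side parameters are indispensable. S.~Hetzl and J.~Vierling~\cite{HV} showed that clause set cycles, a form of parameter-free induction, do not prove $x+0=x+x\to x=0$ from the basic axioms of linear arithmetic. One quantifier-free induction with a side parameter does.

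The classical ways of removing parameters do not apply to $\SiLK$. One is to quantify over them (see~\cite{KPD} and \cite[Lemma~33]{HV}), but $\SiLK$ has no numeric quantifiers. The other is a pairing function, which is how recursive \emph{definitions} are reduced to one variable~\cite{Rob,Sev}.\footnote{A.~Church~\cite{Chu} formalized recursive arithmetic with binary functions. Here we restrict the variables of a proof and leave the arity of function symbols free.} To reduce \emph{proofs} in this way one needs the pairing laws. These contain two variables, and their usual proofs are inductions with a side parameter. In fact, we will see that they do not follow from the one-parameter theorems at all.

We show that one parameter nevertheless suffices. The enumeration behind Cantor's pairing function is self-similar, since each of its blocks repeats the previous one with an extra step. An induction on a single number can compare a position with the corresponding position in the next block, and this yields enough instances of the pairing laws to simulate any induction. Let $\SiLK^=$ be $\SiLK$ with the usual laws of numeric equality, which the calculus of~\cite{CL} does not include. Our results are the following.
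\begin{itemize}
\item Over a fixed finite extension of the equational theory, $\SiLK^=$ proves every one-parameter sequent provable by induction without numeric quantifiers, whether $k$-simple or not (Theorem~\ref{thm:main}). Likewise, $\mathbf{PRA}$ is conservative over its one-variable fragment (Theorem~\ref{thm:pra}).
\item If the inductions run up to parameters and are nested to depth $q$, then parameter values of size $O(N^{q+1})$ suffice for the instances up to $N$. This is optimal for every $q\geq 1$ (Theorem~\ref{thm:reach}).
\item Completeness fails without the replacement rule for equality (Theorem~\ref{thm:noeq}), and it fails for end-sequents with two parameters (Theorem~\ref{thm:two}).
\end{itemize}
The lower bounds allow arbitrary cuts, any number of components and arbitrary auxiliary primitive recursive definitions.

Section~\ref{sec:prelim} fixes the language and the calculi, and Section~\ref{sec:eval} their evaluation and semantics. Section~\ref{sec:tracks} contains the construction and Section~\ref{sec:limits} the bounds on it. Section~\ref{sec:concl} lists the questions that remain.

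\section{Preliminaries}\label{sec:prelim}

\subsection{Schematic Language}

We use the sorts $\omega$ (numbers) and $\iota$ (individuals) of~\cite{CL}. Variables of sort $\omega$ are called \emph{parameters}. Quantifiers bind only variables of sort $\iota$, and schematic variables are treated as uninterpreted function symbols of type $\omega\to\iota$. \emph{Numeric terms} are built from parameters, $0$, $s$ and defined function symbols with numeric arguments. A numeric term is \emph{unary} if it contains no parameter other than $n$. We omit the hats on defined symbols and many parentheses, so that $syn$ means $s(y(n))$.

An \emph{equational theory} $\E$ is a finite convergent set of rewrite rules $f(\bar t)\equiv E$. Here $f$ is a defined function or predicate symbol, $\bar t$ contains no defined symbol, and $E$ is a term or a formula. Every parameter-free numeric term must reduce to a numeral. The calculus $\LKE$ is $\LK$ with a rule that replaces a term or formula by one convertible to it in $\E$.

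\begin{definition}[$\LKE^=$]
The calculus $\LKE^=$ adds to $\LKE$ a predicate $=$ on $\omega$, the axioms
\[
\vdash u=u,\qquad su=0\vdash{},\qquad su=sv\vdash u=v
\]
for numeric terms $u,v$, and the \emph{replacement rule}
\[
\frac{\Gamma\vdash\Delta}{u=v,\ \Gamma'\vdash\Delta'}\,,
\]
where $\Gamma'\vdash\Delta'$ arises from $\Gamma\vdash\Delta$ by replacing some occurrences of $u$ by $v$.
\end{definition}

In the presence of cut, replacement amounts to the usual equality axioms, as used in~\cite{CLo}. A \emph{numeric formula} is a Boolean combination of numeric equations.

\subsection{Induction and the $\SiLK$-calculus}

The calculus $\LKIE^=$ extends $\LKE^=$ by the rule
\[
\frac{F(k),\Gamma\vdash\Delta,F(sk)}{F(0),\Gamma\vdash\Delta,F(t)}\ \mathbf{IND},
\]
where the parameter $k$ does not occur in $F(0),\Gamma,\Delta$. We call $t$ the \emph{induction term}. We do not require $k$-simplicity, so $F$, $\Gamma$, $\Delta$ and $t$ may contain any number of other parameters.

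\begin{definition}[Proof schema]
A \emph{proof schema} is a list of components numbered $1,\dots,r$. Component $i$ consists of
\begin{enumerate}
\item a sequent $S_i(n)$ with no parameter other than $n$;
\item a \emph{basecase}, which is a parameter-free proof of $S_i(0)$;
\item a \emph{stepcase}, which is a derivation of $S_i(sn)$ with no parameter other than $n$. Its leaves are axioms, \emph{self-links} $S_i(n)$, or \emph{links} $S_j(t)$ with $j<i$ and $t$ unary. Free individual variables may be instantiated in both kinds of link.
\end{enumerate}
The end-sequent of the schema is $S_r(n)$.
\end{definition}

An $\SiLK$-proof is a linear notation for such a list. For each component in turn, one builds the basecase and closes it by $cl_{bc}$. One then opens a component pair for each leaf of the stepcase, using $br$, $Ax{:}l$, $\circlearrowright$ and $\curvearrowright$, combines the pairs, and closes the group by $cl_{sc}$. The converse translation is in~\cite[Section~4.1]{CL}. We therefore call a schema an $\SiLK$-proof if its inferences are those of $\LKE$, and an $\SiLK^=$-proof if they are those of $\LKE^=$. Without qualification, \emph{provable} means $\SiLK^=$-provable. A formula $F$ is provable if ${}\vdash F$ is.

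\section{Evaluation and Interpretation}\label{sec:eval}

\begin{definition}[Reach]
In a proof schema, the pair $(i,\alpha+1)$ \emph{calls} $(i,\alpha)$ if stepcase $i$ has a self-link. It calls $(j,t(\alpha))$ for each link $S_j(t)$ in that stepcase, where $t(\alpha)$ is the value of $t$ at $n=\alpha$. Let $V(N)$ consist of $(r,0),\dots,(r,N)$ and all pairs obtained from them by repeated calls. The \emph{reach} $R(N)$ is the largest second entry of a pair in $V(N)$.
\end{definition}

Calls descend lexicographically. Unrolling them, and converting link arguments to numerals by $\E$, gives a link-free proof of each $S_i(\alpha)$. This is the usual evaluation, and it allows us to reason with schemata as in a free-variable theory.

\begin{lemma}\label{lem:closure}
Consider $\LKE^=$-derivations whose only parameter is $n$ and whose leaves are axioms or instances $S'(t)$ of provable sequents $S'(n)$.
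\begin{enumerate}
\item[(a)] If $S(n)$ has such a derivation, then it is provable.
\item[(b)] If $S(0)$ and $S(sn)$ have such derivations, where the second may also use the leaf $S(n)$, then $S(n)$ is provable.
\end{enumerate}
\end{lemma}
\begin{proof}
For (b), concatenate the schemata of the sequents used and append a component for $S$. Its stepcase is the second derivation. Its basecase is the first, with $n$ set to $0$ and every link replaced by its evaluation. For (a), substitute $0$ and $sn$ for $n$ and apply (b). \qed
\end{proof}

For the lower bounds we must say which auxiliary definitions are allowed. Call $\E$ \emph{deterministic} if the individual arguments of each left-hand side are distinct variables, and exactly one rule applies to each defined symbol whenever its numeric arguments are numerals. Primitive recursive definitions of functions and predicates are deterministic, as are simultaneous and nested recursions.

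In all our structures the sort $\iota$ has one element and uninterpreted predicates are true. Individual terms and quantifiers can then be ignored. Let $\E$ be deterministic. An application $f(\bar\alpha)$ of a defined symbol to numbers \emph{depends on} $g(\bar\beta)$ if the corresponding instance of the right-hand side contains $g$ with arguments of values $\bar\beta$. Since $\E$ terminates, dependency is well-founded. Recursion along it gives the \emph{standard structure} $\N$ on $\mathbb N$. By evaluation, a provable sequent holds in $\N$ for every value of $n$.

\section{Tracks and Clocks}\label{sec:tracks}

As permitted in~\cite{CL}, we extend $\E$ by primitive recursive functions. These \emph{auxiliary symbols} are fresh. They are defined, possibly simultaneously, from $0$, $s$ and earlier auxiliary symbols.\footnote{Convergence is preserved, because the union of two convergent constructor systems that share only constructors is convergent~\cite{MT}.} The first two are
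\[
p0\equiv 0,\qquad psu\equiv u,\qquad \ite(0,v,w)\equiv v,\qquad \ite(su,v,w)\equiv w .
\]
A component without links proves
\begin{equation}\label{eq:cases}
n=0\ \lor\ n=spn ,
\end{equation}
which lets us distinguish whether a unary term is zero or a successor. Induction also gives $sn\neq n$. From now on Lemma~\ref{lem:closure} is used without mention.

\begin{definition}[Track]
A \emph{track} for a unary term $b$ is a triple $(x,y,e)$ of unary terms for which the following are provable:
\begin{align}
&x0=0,\tag{T1}\\
&x(sn)=0\ \lor\ \bigl(y(sn)=yn\ \land\ (x(sn)=xn\ \lor\ x(sn)=sxn)\bigr),\tag{T2}\\
&x(en)=bn\ \land\ y(en)=n.\tag{T3}
\end{align}
\end{definition}

Along a track, $x$ plays the induction variable and $y$ the side parameter, which may change only when $x$ restarts. Condition (T3) names a position at which the induction with side parameter $n$ has arrived at $bn$.

\begin{lemma}\label{lem:track}
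Let $(x,y,e)$ be a track for $b$, and let $F(k,n)$, $\Gamma(n)$, $\Delta(n)$ contain only the parameters shown. If
\[
F(xn,yn),\ \Gamma(yn)\vdash\Delta(yn),\ F(sxn,yn)
\]
is provable, then so is $F(0,n),\Gamma(n)\vdash\Delta(n),F(bn,n)$.
\end{lemma}
\begin{proof}
Let $C(u,v)$ be the sequent $F(0,v),\Gamma(v)\vdash\Delta(v),F(u,v)$. Every $C(0,v)$ follows from an axiom by weakening. We prove $C(xn,yn)$ by induction on $n$. The basecase follows from (T1).

In the stepcase we have $C(0,y(sn))$ and the self-link $C(xn,yn)$. A cut of the self-link with the assumed sequent, followed by contractions, gives $C(sxn,yn)$. In each of the three cases of (T2), replacement turns one of these three sequents into $C(x(sn),y(sn))$.

Finally, a link at $en$ gives $C(x(en),y(en))$, and (T3) turns this into $C(bn,n)$. \qed
\end{proof}

The difficulty is to prove (T3) with one parameter. We do so first for terms that change in a simple way.

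\begin{definition}[Counter and clock]
A \emph{counter} is a unary term $L$ over $0$, $s$ and auxiliary symbols for which $L0=0$ and
\begin{equation}\label{eq:counter}
L(sn)=0\ \lor\ L(sn)=Ln\ \lor\ L(sn)=sLn
\end{equation}
are provable. The \emph{clock} of $L$ consists of five auxiliary symbols:
\begin{align*}
x0&\equiv 0, & x(sn)&\equiv \ite(dn,\ 0,\ sxn),\\
d0&\equiv 0, & d(sn)&\equiv \ite(dn,\ L(syn),\ pdn),\\
y0&\equiv 0, & y(sn)&\equiv \ite(dn,\ syn,\ yn),\\
\sigma 0&\equiv s0, & \sigma(sn)&\equiv s\,\ite(dn,\ \varepsilon n,\ \sigma n),\\
e0&\equiv 0, & e(sn)&\equiv \varepsilon(en).
\end{align*}
Here $\varepsilon u$ abbreviates $\ite\bigl(L(syu),\ su,\ \ite(d\sigma u,\ \sigma u,\ s\sigma u)\bigr)$.
\end{definition}

The clock divides $\mathbb N$ into consecutive blocks, where block $\beta$ has $L(\beta)+1$ positions. At a given position, $y$ is the number of the block, $x$ the distance from its start and $d$ the distance to its end. The function $\sigma$ leads to the position at distance $x$ from the start of the next block. The term $\varepsilon$ leads from the end of a block to the end of the next.

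\begin{example}
For $L=n$ the pairs $(x,d)$ form Cantor's enumeration of $\mathbb N^2$, and $e$ takes the values $0,2,5,9,\dots$
\[
\begin{array}{c|c|cc|ccc|cccc}
n&0&1&2&3&4&5&6&7&8&9\\\hline
x&0&0&1&0&1&2&0&1&2&3\\
d&0&1&0&2&1&0&3&2&1&0\\
y&0&1&1&2&2&2&3&3&3&3\\
\sigma&\ 1\ &\ 3\ &\ 4\ &\ 6\ &\ 7\ &\ 8\ &\ 10&\ 11&\ 12&\ 13
\end{array}
\]
\end{example}

\begin{lemma}\label{lem:clock}
For the clock of a counter $L$, the triple $(x,y,e)$ is a track for $L$. Moreover $xn$ is a counter, and so is $M(yn)$ for every counter $M$.
\end{lemma}
\begin{proof}
Write $\st{u}$ for $(xu,du,yu)$ and read equations between triples as conjunctions. The defining rules give
\begin{align}
du=sw\ &\to\ \st{su}=(sxu,\ w,\ yu),\label{eq:run}\\
du=0\ &\to\ \st{su}=(0,\ L(syu),\ syu).\label{eq:reset}
\end{align}
Condition (T1) is a defining rule, and (T2) follows from \eqref{eq:cases} at $dn$. Hence $xn$ is a counter. Also $y0=0$, and $y(sn)$ equals $yn$ or $syn$. So \eqref{eq:counter} for $M$ at $yn$ shows that $M(yn)$ is a counter.

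It remains to prove (T3). Put $\ell u=L(yu)$ and $\ell'u=L(syu)$, and let $I(u)$ be the formula
\begin{align*}
\ell'u=0\ &\lor\ \bigl(\ell'u=\ell u\ \land\ \st{\sigma u}=(xu,\ du,\ syu)\bigr)\\
&\lor\ \bigl(\ell'u=s\ell u\ \land\ \st{\sigma u}=(xu,\ sdu,\ syu)\bigr).
\end{align*}
We need two implications, for unary terms $u$ and $v$. The first is immediate from \eqref{eq:counter} at $v$:
\begin{equation}\label{eq:A}
\st{u}=(0,Lv,v)\ \land\ \st{\sigma u}=(0,L(sv),sv)\ \to\ I(u).
\end{equation}
The second is
\begin{equation}\label{eq:B}
I(u)\land du=0\ \to\ d\varepsilon u=0\ \land\ y\varepsilon u=syu\ \land\ (xu=\ell u\to x\varepsilon u=\ell'u).
\end{equation}
To derive it, assume $I(u)$ and $du=0$, and apply \eqref{eq:cases} to $\ell'u$.
\begin{itemize}
\item If $\ell'u=0$, then $\varepsilon u=su$, and \eqref{eq:reset} gives $\st{\varepsilon u}=(0,0,syu)$.
\item If $\ell'u$ is a successor and the second disjunct of $I(u)$ holds, then $d\sigma u=0$. So $\varepsilon u=\sigma u$ and $\st{\varepsilon u}=(xu,0,syu)$.
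\item If $\ell'u$ is a successor and the third disjunct holds, then $d\sigma u=s0$. So $\varepsilon u=s\sigma u$, and \eqref{eq:run} gives $\st{\varepsilon u}=(sxu,0,syu)$.
\end{itemize}
In each case the conclusion of \eqref{eq:B} follows.

We now prove $I(n)$ by induction. We have $\st{0}=(0,L0,0)$ and $\st{\sigma0}=(0,L(s0),s0)$, so \eqref{eq:A} gives $I(0)$. For the stepcase assume $I(n)$.

Suppose $dn=0$, and put $v=syn$. Then $\st{sn}=(0,Lv,v)$ and $\sigma(sn)=s\varepsilon n$. By \eqref{eq:B} and \eqref{eq:reset}, $\st{\sigma(sn)}=(0,L(sv),sv)$. So \eqref{eq:A} gives $I(sn)$.

Suppose $dn=sw$, where $w=pdn$. Then $\st{sn}=(sxn,w,yn)$ and $\sigma(sn)=s\sigma n$. The values of $\ell$ and $\ell'$ do not change, so the first disjunct of $I$ is preserved. Under the second disjunct $d\sigma n=sw$, and \eqref{eq:run} gives $\st{\sigma(sn)}=(sxn,w,syn)$. Under the third $d\sigma n=ssw$, and \eqref{eq:run} gives $\st{\sigma(sn)}=(sxn,sw,syn)$. So these disjuncts are preserved too.

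A second induction proves
\begin{equation}\label{eq:end}
\st{en}=(Ln,\ 0,\ n).
\end{equation}
The basecase uses $L0=0$. In the stepcase we link to $I$ at $u=en$. The self-link gives $du=0$, $yu=n$ and $xu=\ell u$. Hence \eqref{eq:B} gives $\st{\varepsilon u}=(L(sn),0,sn)$, and $\varepsilon u$ is $e(sn)$. Condition (T3) is part of \eqref{eq:end}. \qed
\end{proof}

Two clocks are enough for all terms. Let $x_1,d_1,y_1,\sigma_1,e_1$ be the clock of the counter $n$, and let $x_2,d_2,y_2,\sigma_2,e_2$ be the clock of the counter $x_1n$. Let $\E_0$ consist of the rules for these ten symbols, for $p$ and $\ite$, and for
\[
J(0,u)\equiv e_1u,\qquad J(sk,u)\equiv\sigma_1J(k,u).
\]

\begin{lemma}\label{lem:all}
Over any equational theory containing $\E_0$, every unary term $b$ has a track.
\end{lemma}
\begin{proof}
For the first clock we have $\ell n=y_1n$ and $\ell'n=sy_1n$. The first two disjuncts of $I(n)$ are therefore refutable, and the third gives
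\begin{equation}\label{eq:shift}
x_1\sigma_1n=x_1n\ \land\ d_1\sigma_1n=sd_1n .
\end{equation}
Let $F(k,n)$ be $x_1J(k,bn)=bn\land d_1J(k,bn)=k$. Then $F(0,n)$ follows from \eqref{eq:end} at $bn$. By \eqref{eq:shift}, $F(u,v)\vdash F(su,v)$ is provable for all unary $u,v$. Since $(x_1,y_1,e_1)$ is a track for $n$, Lemma~\ref{lem:track} yields $F(n,n)$. For the term $cn=J(n,bn)$ this says
\[
x_1(cn)=bn\ \land\ d_1(cn)=n .
\]
We claim that $\bigl(x_2n,\ d_1y_2n,\ e_2cn\bigr)$ is a track for $b$. Conditions (T1) and (T2) are inherited from the track $(x_2,y_2,e_2)$. Equation \eqref{eq:end} for the second clock, taken at $cn$, gives $x_2(e_2cn)=x_1(cn)=bn$ and $d_1y_2(e_2cn)=d_1(cn)=n$. This is (T3). \qed
\end{proof}

\subsection{From $\LKIE^=$-Proof to $\SiLK^=$-Proof}

\begin{theorem}[Completeness]\label{thm:main}
Let $S(n)$ be a sequent with no parameter other than $n$. If $S(n)$ has an $\LKIE^=$-proof over $\E$, with any number of parameters, then it has an $\SiLK^=$-proof over $\E\cup\E_0$. Each cut formula of the new proof is either a numeric formula or a substitution instance of a cut formula or induction formula of the given proof.
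\end{theorem}
\begin{proof}
We show that $S'\theta$ is provable for every sequent $S'$ of the given proof and every substitution $\theta$ that maps all parameters to unary terms. The argument is by induction on the proof of $S'$. All axioms and all rules other than $\mathbf{IND}$ are preserved by $\theta$, so Lemma~\ref{lem:closure}(a) covers them.

Consider an inference $\mathbf{IND}$ with eigenparameter $k$ and induction term $t$. We may assume that $k$ is not $n$. By Lemma~\ref{lem:all}, the term $b=t\theta$ has a track $(x,y,e)$. Apply $\theta$ to all parameters of $F,\Gamma,\Delta$ except $k$. For the resulting formulas, the conclusion of Lemma~\ref{lem:track} is the sequent we want. Its hypothesis is the premise of the inference under the substitution
\begin{equation}\label{eq:theta}
\theta'(k)=xn,\qquad \theta'(m)=\theta(m)[n\setminus yn]\quad\text{for } m\neq k,
\end{equation}
and this is provable by the induction hypothesis.

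The only new cut that may be on a non-numeric formula is the cut on $F(xn,yn)$ in Lemma~\ref{lem:track}. Unrolling links in basecases only instantiates existing cuts. \qed
\end{proof}

Conversely, a schema becomes an $\LKIE^=$-proof if each $S_i$, universally closed in its individual variables, is used as an induction formula~\cite{DLRW,LPW}. So over any theory containing $\E_0$, the two calculi prove the same one-parameter sequents.

\begin{example}\label{ex:plus}
Let $u+0\equiv u$ and $u+sv\equiv s(u+v)$. The formula $n+0=n+n\to n=0$ of~\cite{HV} follows by induction on $k$ in $k=n+k\to n=0$. Here the first clock is already a suitable track. A single induction on $n$ proves
\[
x_1n=y_1n+x_1n\ \to\ y_1n=0,
\]
and a link at $e_1n$, together with \eqref{eq:end}, gives the formula.
\end{example}

\subsection{Primitive Recursive Arithmetic in One Variable}

We take $\mathbf{PRA}$ to be $\LKIE^=$ restricted to numeric formulas, with function symbols introduced one at a time by explicit definition or ordinary primitive recursion. Let $\mathbf{PRA}_1$ be $\SiLK^=$ under the same restrictions. Thus $\mathbf{PRA}_1$ has one variable, substitution for that variable, and the parameter-free induction rule. It uses the defining equations only through their one-variable instances. Our clocks rely on simultaneous recursion, so the next theorem needs a different one.

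\begin{theorem}\label{thm:pra}
Every theorem of $\mathbf{PRA}$ whose only variable is $n$ is a theorem of $\mathbf{PRA}_1$.
\end{theorem}
\begin{proof}
In this proof, provability refers to $\mathbf{PRA}_1$. Lemmas~\ref{lem:closure} and~\ref{lem:track} hold for it unchanged. It suffices to show the following for every unary $b$ and numeric $F(k,n)$.
\begin{quote}
$(\ast_b)$\quad If $F(u,v)\vdash F(su,v)$ is provable for all unary $u,v$, then $F(0,n)\vdash F(bn,n)$ is provable.
\end{quote}
Indeed, the side formulas of an induction can be absorbed into $F$. The induction in the proof of Theorem~\ref{thm:main} then goes through with $(\ast_b)$ in place of Lemmas~\ref{lem:track} and~\ref{lem:all}.

\smallskip\noindent\emph{Step 1: a clock whose blocks double in length.}
Define $\delta0\equiv0$ and $\delta(sn)\equiv ss\delta n$, and abbreviate $\lambda n=s\delta n$ and $\rho n=ss\delta n$. Define $D$, then $X$ and $Y$, by $D0\equiv0$, $X0\equiv0$, $Y0\equiv0$ and
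\begin{gather*}
D(sn)\equiv\ite(Dn,\ sn,\ pDn),\\
X(sn)\equiv\ite(Dn,\ 0,\ sXn),\qquad Y(sn)\equiv\ite(Dn,\ sYn,\ Yn).
\end{gather*}
Write $[u]=(Xu,Du,Yu)$. We claim that
\begin{equation}\label{eq:double}
[\lambda n]=(\delta Xn,\ \lambda Dn,\ sYn)\qquad\text{and}\qquad[\rho n]=(\lambda Xn,\ \delta Dn,\ sYn).
\end{equation}
The first equation implies the second, because $\rho n=s\lambda n$ and $\lambda Dn$ is a successor. We prove the first by induction. At $0$ both sides are $(0,s0,s0)$. For the step, use $\lambda(sn)=s\rho n$ and the second equation at $n$. If $Dn=0$, both sides at $sn$ are $(0,\lambda(sn),ssYn)$. If $Dn=sw$, both are $(ss\delta Xn,\lambda w,sYn)$.

\smallskip\noindent\emph{Step 2: the case $b=n$.}
Put $Zn=Y(Xn)$. By \eqref{eq:double},
\begin{equation}\label{eq:rho}
Z\rho n=sZn\ \land\ Y\rho n=sYn .
\end{equation}
Define $G(0,u)\equiv u$ and $G(sk,u)\equiv\rho\,G(k,u)$. Induction gives $ZG(n,0)=n$ and $YG(n,0)=n$. Clearly $Z0=0$. If $Dn=0$, then $Z(sn)=0$. Otherwise $Y(sn)=Yn$, and $Z(sn)=Y(sXn)$ equals $Zn$ or $sZn$. Hence $(Zn,Yn,G(n,0))$ is a track for $n$, and Lemma~\ref{lem:track} gives $(\ast_n)$.

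\smallskip\noindent\emph{Step 3: large codes for $n$.}
Define $u\monus0\equiv u$ and $u\monus sk\equiv p(u\monus k)$. Applying $(\ast_n)$ to $sn\monus sk=n\monus k$ gives $sn\monus sn=n\monus n$. Hence $n\monus n=0$ by induction.

Define $A0\equiv0$ and $A(sn)\equiv\lambda An$. By \eqref{eq:double} and induction, $XAn=0$ and $YAn=n$. Now consider
\[
ZG(k,Abn)=k\ \land\ bn\monus YG(k,Abn)=0 .
\]
This holds for $k=0$ by the equations just proved, and \eqref{eq:rho} gives every unary instance of the step. By $(\ast_n)$, the term $cn=G(n,Abn)$ satisfies
\begin{equation}\label{eq:code}
Zcn=n\ \land\ bn\monus Ycn=0 .
\end{equation}

\smallskip\noindent\emph{Step 4: arbitrary $b$.}
Let $F$ satisfy the hypothesis of $(\ast_b)$, and let $H(k,n)$ be
\[
F(bZn\monus Yk,\ Zn)\ \to\ F(bZn,\ Zn).
\]
Then $H(0,n)$ is provable, as $Y0=0$. Let $u,v$ be unary and put $w=bZv\monus Yu$. The term $bZv\monus Y(su)$ equals $w$ or $pw$. Since $w=pw$ or $w=spw$, the hypothesis on $F$ gives $F(pw,Zv)\vdash F(w,Zv)$. Hence $H(u,v)\vdash H(su,v)$ is provable, and $(\ast_n)$ yields $H(n,n)$. By \eqref{eq:code}, its instance at $cn$ gives $F(0,n)\to F(bn,n)$. \qed
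\end{proof}

\section{Limits of the Calculus}\label{sec:limits}

We first determine the cost of using one parameter. We then show that neither replacement nor the restriction on the end-sequent can be dropped from Theorem~\ref{thm:main}.

\subsection{Size of the Parameter}

For $q\geq1$ and an uninterpreted predicate $P$, let $T_q(n)$ be the sequent
\[
\vdash\ \bigwedge_{j_1=0}^{n}\cdots\bigwedge_{j_q=0}^{n}\bigl(P(j_1,\dots,j_q,n)\to P(j_1,\dots,j_q,n)\bigr).
\]
Formally, $T_q(n)$ is ${}\vdash Q_1(n,n)$ over the theory $\E_q$ with the rules
\[
Q_i(0,\bar\jmath,m)\equiv B_i(\bar\jmath,0,m),\qquad
Q_i(su,\bar\jmath,m)\equiv Q_i(u,\bar\jmath,m)\land B_i(\bar\jmath,su,m)
\]
for $1\leq i\leq q$ and $\bar\jmath=j_1,\dots,j_{i-1}$. Here $B_i(j_1,\dots,j_i,m)$ abbreviates $Q_{i+1}(m,j_1,\dots,j_i,m)$ if $i<q$, and $P(j_1,\dots,j_q,m)\to P(j_1,\dots,j_q,m)$ if $i=q$.

Call an $\LKIE^=$-proof \emph{$q$-nested} if all its induction terms are parameters and each branch contains at most $q$ inductions. The sequent $T_q(n)$ has a $q$-nested proof that does not use equality. Indeed, proofs of $B_i(\bar\jmath,0,n)$ and $B_i(\bar\jmath,sk,n)$ give $Q_i(n,\bar\jmath,n)$ by one more induction up to $n$. Unfolding this proof at $n=N$ involves no number larger than $N$.

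\begin{theorem}\label{thm:reach}
Let $q\geq1$.
\begin{enumerate}
\item[(a)] A one-parameter sequent with a $q$-nested proof has an $\SiLK^=$-proof of reach $O(N^{q+1})$. The auxiliary primitive recursive symbols depend on the given proof.
\item[(b)] Every $\SiLK^=$-proof of $T_q(n)$, over any deterministic theory containing $\E_q$, has reach $\Omega(N^{q+1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We repeat the proof of Theorem~\ref{thm:main}, starting at the root with $\theta(m)=n$ for all $m$. At an induction with term $m$, we take the track given by the clock of $L=\theta(m)$. This is possible because, by Lemma~\ref{lem:clock} and \eqref{eq:theta}, all terms $\theta(m)$ remain counters.

Attach a function $h\colon\mathbb N\to\mathbb N$ to each sequent of the given proof. At the root it is the identity. If the conclusion of an induction has $h$, its premise has $h'=h\circ y$. Other inferences leave $h$ unchanged. For a sequent with $i$ inductions below it,
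\begin{gather*}
\theta(m)(\alpha)\leq h(\alpha),\qquad h(\alpha)\leq h(\alpha+1)\leq h(\alpha)+1,\\
|\{\alpha: h(\alpha)\leq H\}|\leq(H+1)^{i+1}\quad\text{for all }H .
\end{gather*}
These properties pass from $h$ to $h'$ because $x(\alpha)\leq L(y(\alpha))$, the function $y$ grows in steps of $0$ or $1$, and block $\beta$ has $L(\beta)+1\leq h(\beta)+1$ positions. They imply $\alpha<(h(\alpha)+1)^{q+1}$.

Next, give each component such a function. The translation of a sequent gets the function of that sequent. For each induction, the components for $I$, (T1), (T2), $C(xn,yn)$ and the counter properties of $\theta'$ get $h'$. The components for \eqref{eq:end}, (T3) and the counter properties of $\theta$ get $h$. The component \eqref{eq:cases} gets the identity. The \emph{height} of a pair $(j,\alpha)$ is the value at $\alpha$ of the function of component $j$.

Apart from self-links, the proofs of Lemmas~\ref{lem:track} and~\ref{lem:clock} and Theorem~\ref{thm:main} use only the following links:
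\begin{itemize}
\item at $n$, between components with the same function;
\item at $yn$ or $syn$, from $h'$ to $h$;
\item at $en$, from $h$ to $h'$, where $h'(e(\alpha))=h(\alpha)$;
\item to \eqref{eq:cases}, at $dn$ or $\ell'n$ from $h'$, and at $\ell'en$ from $h$.
\end{itemize}
In a call from $(j,\alpha)$, these terms are evaluated at $\alpha$ or $\alpha-1$, depending on which part of Lemma~\ref{lem:closure} was used. Since $d(\alpha)\leq h'(\alpha)$ and $\ell'(\alpha)\leq h'(\alpha)+1$, each link raises the height by at most $1$. Self-links do not raise it. With $r$ components, all heights in $V(N)$ are therefore at most $N+r$, and $R(N)<(N+r+1)^{q+1}$.

\smallskip
(b) Let the schema have $r$ components. Split its $\E$-inferences into single rewrite steps, applied forwards or backwards. By convergence this needs no new parameters. Let $c$ bound the number of steps that use a rule for $Q_q$ in any one basecase or stepcase.

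To a pair $(i,\alpha)$ corresponds basecase $i$ if $\alpha=0$, and stepcase $i$ at $n=\alpha-1$ otherwise. Say that the pair \emph{uses} $Q_q(\bar\beta)$ if this derivation has a step whose redex is $Q_q$ with arguments of values $\bar\beta$. The pairs in $V(N)$ use at most $cr(R(N)+1)$ applications in total.

We claim that they use every $Q_q(\beta_1,\dots,\beta_q,\mu)$ with $\beta_1,\dots,\beta_q\leq\mu\leq N$. Suppose that one is not used. Interpret the numeric functions as in $\N$. Declare this application false, and interpret all other applications of defined predicates by recursion along dependency. Every rule instance holds in the resulting structure, except those whose left-hand side evaluates to the chosen application. So the derivations corresponding to $V(N)$ are sound in it. By induction along calls, $S_i(\alpha)$ is true for all $(i,\alpha)\in V(N)$. In particular $Q_1(\mu,\mu)$ is true. But $Q_1(\mu,\mu)$ unfolds to a conjunction with the chosen application as a conjunct, so it is false.

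This proves the claim, and hence
\[
cr(R(N)+1)\ \geq\ \sum_{\mu=0}^{N}(\mu+1)^q\ \geq\ \frac{N^{q+1}}{q+1}.
\]
\qed
\end{proof}

In particular, linearly bounded link arguments do not suffice even for $T_1$. Since $\E_1$ defines no numeric functions, Theorem~\ref{thm:main} is false without auxiliary symbols.

\subsection{Equality \& a Second Parameter}

The next two proofs use structures with additional successor chains. This is a standard tool against weak induction, as in J.~Shoenfield~\cite{Sho} and in~\cite{HV}. Here the structures must also accommodate arbitrary auxiliary definitions.

\begin{theorem}\label{thm:noeq}
The sequent $T_1(n)$ has no $\SiLK$-proof over any deterministic theory containing $\E_1$. The same holds for $\SiLK^=$ without the replacement rule.
\end{theorem}
\begin{proof}
Suppose that there is such a proof, with component sequents $S_1,\dots,S_r$. Let $M$ be the set of normal forms of numeric terms in one parameter $z$. Function symbols act on $M$ by application followed by normalization. Let $|u|$ be the value of $u$ at $z=0$, and interpret $u=v$ as $|u|=|v|$.

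For a defined predicate $Q$ and a tuple $\bar u$ from $M$, at most one rule matches $Q(\bar u)$, because such a rule also matches $Q(|\bar u|)$. If one matches, give $Q(\bar u)$ the truth value of the right-hand side. This recursion is well-founded by termination. If none matches, call $Q(\bar u)$ \emph{stuck} and give it the value of $Q(|\bar u|)$ in $\N$. In the resulting structure $\mathfrak M$, a formula holds at $u$ exactly if it holds in $\N$ at $|u|$. So every $S_i$ holds everywhere in $\mathfrak M$.

The normal forms of $S_1(z),\dots,S_r(z)$ contain finitely many atoms. Choose $K$ such that the stuck atom $Q_1(z,s^Kz)$ is not among them. Define $\mathfrak M'$ like $\mathfrak M$, except that this stuck atom is false. All rewrite rules and the three equality axioms hold in $\mathfrak M'$, so the stepcases are sound in it.

Every element of $M$ has the form $s^jw$, where $w$ is $0$, is $z$, or has a defined head symbol. We show that the normal form of $S_i(w)$ does not contain $Q_1(z,s^Kz)$. This is clear for $0$ and holds for $z$ by the choice of $K$. In the third case, $w$ contains no redex, and its head symbol cannot match a constructor in a left-hand side. Rewriting therefore only copies, moves or erases occurrences of $w$. Every occurrence of $z$ stays inside an occurrence of $w$, so $z$ itself never becomes an argument of $Q_1$.

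Thus $S_i(w)$ has the same value in $\mathfrak M'$ as in $\mathfrak M$, and is true. By induction on $i$, and within it on $j$, the stepcases show that all $S_i(s^jw)$ are true in $\mathfrak M'$. In particular $Q_1(s^Kz,s^Kz)$ is true. But it unfolds to a conjunction containing $Q_1(z,s^Kz)$, a contradiction. \qed
\end{proof}

By Theorem~\ref{thm:main}, $an+bn=bn+an$ is provable for all unary terms $a,b$ once $\E_0$ is present. One might expect to obtain commutativity itself by allowing a second parameter in a final derivation without induction. This is impossible, which confirms the remark of~\cite{CLo} for addition on the numeric sort.

\begin{theorem}\label{thm:two}
Let $\E$ be a deterministic theory containing the rules for $+$ of Example~\ref{ex:plus}. Allow as leaves all sequents $S(t)$, where $S(n)$ is provable over $\E$ and $t$ is a numeric term in any parameters. Then $\LKE^=$ does not derive
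\[
\vdash m+n=n+m .
\]
Nor does it derive a pairing law ${}\vdash f(t)=m\land g(t)=n$, for any numeric term $t$ and unary terms $f,g$.
\end{theorem}
\begin{proof}
Let $\N^*$ be a proper elementary extension of $\N$. Let $M$ consist of two copies of $\N^*$ with their standard parts identified, and let $\pi\colon M\to\N^*$ be the projection. Equality on $M$ is identity. Call a tuple \emph{mixed} if it contains nonstandard elements of both copies. On any other tuple, interpret each symbol within a copy containing the tuple. This satisfies all rule instances whose left-hand side has unmixed arguments.

For mixed $(a,b)$, let $a+b$ be the preimage of $\pi a+\pi b$ in the copy of $b$. The rules for $+$ then hold throughout $M$.

For every other defined symbol $F$ and mixed tuple $\bar a$, regard $F(\bar a)$ as an unknown. If $F$ is a predicate, the unknown ranges over the truth values. If $F$ is a function, it ranges over the one or two preimages of $F(\pi\bar a)$. For every choice of values, $\pi$ commutes with all function symbols.

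At most one rule matches $F(\bar a)$, since by elementarity only one matches $F(\pi\bar a)$. A matching rule imposes the constraint that the unknown equals the value of the right-hand side. That value involves only unknowns $G(\bar b)$ such that $F(\pi\bar a)$ depends on $G(\pi\bar b)$ in $\N^*$, and there are finitely many of these. Dependency has no cycles in $\N^*$, because the absence of cycles of a given length is a first-order property of $\N$. So any finite set of constraints can be satisfied by assigning the unknowns in order of dependency. Each unknown has finitely many possible values, and compactness gives a solution of all constraints.

We now have a structure in which all of $\LKE^=$ is sound and both copies are substructures. A provable sequent holds everywhere in $\N$, hence in $\N^*$. As it has one parameter and no numeric quantifiers, it holds at every element of $M$. So all permitted leaves are valid.

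Finally, let $(a,b)$ be mixed. Then $a+b$ and $b+a$ are nonstandard elements of different copies, so commutativity fails. For any element $c$, the values $f(c)$ and $g(c)$ lie in a common copy, so they cannot be $a$ and $b$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

With numeric equality and a fixed set of auxiliary functions, the completeness theorem for $\SiLK$ extends from $k$-simple induction to all inductions without numeric quantifiers, provided that the end-sequent has one parameter. For such sequents, side parameters add no theorems. They do reduce the size of the numbers involved, for $q$ nested inductions up to parameters from order $N^{q+1}$ to $N$ in the worst case.

Two questions remain. We have determined the optimal reach only when the induction terms are parameters, and do not know it for arbitrary induction terms. Also, our translation treats the rule $\mathbf{IND}$, whose side parameters stay fixed during the induction. We leave open which of the more general recursions of~\cite{LLM26} can be carried out with one parameter.

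\end{document}
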